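\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,hyperref}
\usepackage[mathscr]{eucal}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\mmse}{mmse}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathsf H}
\newcommand{\CC}{\mathsf C}
\newcommand{\op}{\mathrm{op}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When Is It Optimal to Freeze?\\ Bayes-Optimal Theory of LoRA with Many Tasks\\ in a Solvable Attention Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank adaptation (LoRA) freezes one pre-trained backbone and fits a small adapter for each downstream task. We determine the statistical cost of freezing in the solvable model of Duranthon, Boncoraglio and Zdeborov\'a, extended from one task to $K$ tasks. The model is a softmax attention head in dimension $D$ with Gaussian inputs and weights, rank-one adapters and noisy labels. For $\alpha D^2$ pre-training samples, $\alpha'D$ samples per task and $K/D\to\beta$, we prove an exact formula for the mutual information and, for generic parameters, for the optimal errors. For generic parameters with $\alpha>0$, a frozen backbone with a rank-one update is asymptotically as good as any use of all the data if $\beta=0$, and strictly worse if $\beta>0$. At small noise we find the exact number of tasks needed to recover the backbone and the adapters together. Above it, weak adapters of which nothing can be learned in isolation are recovered almost exactly, even without pre-training. The results are information-theoretic and make no claim on running time.
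\end{abstract}

\section{Introduction}

LoRA~\cite{hu2022lora} lets one pre-trained model serve many tasks. The backbone is learned once and frozen, and each task adds a low-rank correction fitted on its own data. Information thus flows in one direction only. Yet every downstream label also depends on the backbone, and the tasks together may hold as much data as was used in pre-training.

Duranthon, Boncoraglio and Zdeborov\'a~\cite{dbz} proposed a model in which the forward flow can be computed. An attention matrix of extensive rank is learned from $\Theta(D^2)$ samples, and one rank-one adapter from $\Theta(D)$ samples. Combining the statistical-physics analyses of the two stages, they predict that the error of the backbone acts on the adapter as a Gaussian \emph{effective noise}. With a single task the reverse flow is negligible, and it is absent from their theory. This leaves open how many tasks a frozen backbone can serve before freezing wastes information, and what determines the effective noise beyond that point.

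In this work we answer both questions at the Bayes-optimal level. We keep the data model of~\cite{dbz} and let $K$ tasks share the backbone. The critical scale is $K=\Theta(D)$. There the two stages can no longer be solved one after the other: the unlearned part of the backbone hides the adapters, and the unlearned parts of the adapters hide the backbone. We solve this coupled problem rigorously.

\paragraph{Contributions.} In the model of Section~\ref{sec:model} (Gaussian data and priors, fixed sequence length, rank-one adapters, positive noise), we prove the following.
\begin{enumerate}
\item The mutual information is the minimum of an explicit function of two scalars. When the minimizer is unique, which is the generic case, it gives the optimal weight error, overlap and test error (Theorems~\ref{thm:mi} and~\ref{thm:err}).
\item For $\alpha>0$ and generic parameters, the posterior mean of the pre-trained weights plus a rank-one update is optimal if $K=o(D)$. If $K/D\to\beta>0$, every method that treats the tasks in isolation is strictly suboptimal (Theorem~\ref{thm:freeze}). The case $K=1$ proves the Bayes-optimal overlap equations predicted in~\cite{dbz} for independent sequences.
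\item At small noise, joint recovery has a sharp threshold in closed form (Theorem~\ref{thm:threshold}). For weak adapters, insufficient pre-training and more than $D$ tokens per task, the optimal overlap is zero with $o(D)$ tasks and close to one above the threshold (Corollary~\ref{cor:collective}).
\end{enumerate}

\paragraph{Further related work.}
The closest multi-task setting is that of Block et al.~\cite{block}, where linear tasks are low-rank perturbations of one matrix. They prove that joint training identifies this matrix, given infinitely many samples from each retraining task. Error rates for tasks sharing a low-dimensional subspace are obtained in~\cite{tripuraneni,cai}, and LoRA dynamics in solvable models is studied in~\cite{nwemadji,marchetta}. These works do not give exact optimal errors for a large backbone learned jointly with many adapters.

Each of our two stages has been studied alone. Bayes-optimal learning of an extensive-rank matrix was predicted in~\cite{maillard} and proved in~\cite{xu} for independent scalar outputs. Its attention version is derived in~\cite{aim}, and low-rank attention is treated in~\cite{troiani}. Our proof uses the adaptive interpolation of~\cite{bm,barbier} and a Gaussian replacement in the spirit of~\cite{ms,xu}. To reach a growing number of adapters, we treat a whole task as one output channel, of growing dimension, with its adapter as a hidden variable. We can then apply the same interpolation at the two scales $D^2$ and $D$. A related nesting, on the side of the prior, appears for multi-layer models in~\cite{gabrie}.

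\paragraph{Notations.}
$\mathscr S(n)$ is the space of symmetric $n\times n$ matrices. On $\mathscr S(T)$ we use the inner product $A\cdot A'=\frac12\tr AA'$, with norm $|A|$. On $\mathscr S(D)$ we use $B\cdot B'=D^{-2}\tr BB'$, with norm $\|B\|$. Standard Gaussians refer to these inner products. We write $h$ for differential entropy, $I$ for mutual information, and $x\asymp y$ if $x/y$ lies between two positive constants.

\section{One backbone and many adapters}
\label{sec:model}

\textbf{Architecture:} fix a sequence length $T\ge2$ and a noise level $\Delta>0$, and put $\delta=\Delta/2$. For weights $B\in\mathscr S(D)$, a sample is a pair $(X,y)$ with
\begin{equation}
y=\sigma\big(z(X;B)+\sqrt\delta\,\xi\big)X,\qquad z(X;B)=D^{-1}\big(XBX^\top-\tr(B)I_T\big).
\end{equation}
Here $\sigma$ is the row-wise softmax, and $X\in\R^{T\times D}$ and $\xi\in\mathscr S(T)$ are standard Gaussians, drawn independently for each sample.

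\textbf{Data:} let $W\in\R^{D\times P_0}$ and $w_1,\dots,w_K\in\R^D$ have independent $\mathcal N(0,1)$ entries. The backbone and the weights of task $k$ are
\begin{equation}
S^*=P_0^{-1/2}WW^\top,\qquad M_k=S^*+\gamma\,w_kw_k^\top,
\end{equation}
where $\gamma>0$ is the adapter strength. The learner receives a set $\mathcal D_0$ of $N$ samples with weights $S^*$ and, for each $k$, a set $\mathcal D_k$ of $N'$ samples with weights $M_k$. For $K=\gamma=1$ this is the model of~\cite{dbz} with independent sequences.

\textbf{Asymptotic limit:} we let $D\to\infty$ with
\begin{equation}
P_0/D\to\kappa_0>0,\qquad N/D^2\to\alpha\ge0,\qquad N'/D\to\alpha'>0,\qquad K/D\to\beta\ge0 .
\end{equation}
Then $\|S^*\|^2\to Q_0=1+\kappa_0$ and $\|S^*-\E S^*\|^2\to1$.

\textbf{Measured performances:} by symmetry we consider task $1$. Optimizing over all estimators that use $\mathcal D_0,\dots,\mathcal D_K$, we define
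\begin{align}
\mathcal E_S&=\min\E\|S^*-\hat S\|^2, & \mathcal E_M&=\min\E\|M_1-\hat M\|^2,\\
o_w^2&=\max\E\frac{(\hat w\cdot w_1)^2}{|\hat w|^2|w_1|^2}, & \mathcal E'&=\min\E\,D^{-1}\|y-\hat y(X)\|_F^2,
\end{align}
where $(X,y)$ is a new sample of task $1$.

\textbf{Comments and limitations:} the learner knows the model and the task of each sample, and has unlimited computation. Lower bounds on these errors therefore apply to full fine-tuning, meta-learning and retraining from scratch. We do not analyze the empirical risk minimizers or the reused sequences of~\cite{dbz}.

\section{Asymptotic characterization of joint learning}

\textbf{Order parameters:} the answer depends on the squared error $v\in[0,1]$ left on the backbone and on the overlap $q\in[0,1]$ reached on each adapter.

\subsection{Effective low-dimensional channel}

The softmax of a symmetric matrix determines it up to a multiple of $\mathbf 1\mathbf 1^\top$. Let $\Pi$ be the orthogonal projection of $\mathscr S(T)$ that removes this direction. Its rank is
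\[
L=T(T+1)/2-1 .
\]
Take independent standard Gaussians $\omega,\zeta,\xi\in\mathscr S(T)$ and $m,\zeta'\in\R^T$. The \emph{effective channel} is
\begin{equation}\label{eq:eff}
\begin{gathered}
\hat z=\sqrt{Q_0-v}\,\omega,\qquad z=\hat z+\sqrt v\,\zeta,\\
\hat\chi=\sqrt q\,m,\qquad \chi=\hat\chi+\sqrt{1-q}\,\zeta',\qquad b=\gamma(\chi\chi^\top-I_T).
\end{gathered}
\end{equation}
The variables $z$ and $b$ stand for the scores of the backbone and of the adapter, and the hatted variables for what is known about them. The best prediction of the attention matrix, and its error, are
\begin{align}
\bar\sigma_{v,q}(\hat z,\hat\chi)&=\E_{\zeta,\zeta',\xi}\,\sigma(z+b+\sqrt\delta\xi),\\
\mathsf e(v,q)&=\E\|\sigma(z+b+\sqrt\delta\xi)-\bar\sigma_{v,q}(\hat z,\hat\chi)\|_F^2 .
\end{align}

\subsection{Determination of the order parameters}

For $\tau>0$ let $Y_\tau=\Pi b+\sqrt\tau Z$, with $Z$ an independent standard Gaussian in the range of $\Pi$. The potential of one task at noise level $\tau$ is
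\begin{equation}
\phi(\tau,q)=R_w(q)+\alpha'J(\tau,q),\qquad R_w(q)=-\frac{q+\log(1-q)}2,\qquad J(\tau,q)=I(\chi;Y_\tau\mid m).
\end{equation}
Let $\mu_0$ be the Marchenko--Pastur limit of the spectrum of $S^*/\sqrt D$, and $\mu_\eta$ its free convolution with the semicircle law of radius $2\eta$. With $\Sigma(\mu)=\iint\log|x-y|\,\mu(dx)\mu(dy)$, set $\iota(0)=0$ and
\begin{equation}
\iota(r)=\tfrac12\Sigma(\mu_{1/\sqrt r})+\tfrac14\log r+\tfrac18,\qquad R_S(v)=\sup_{r\ge0}\Big\{\iota(r)-\frac{rv}4\Big\}.
\end{equation}
The joint potential is
\begin{equation}\label{eq:Phi}
\Phi(v,q)=R_S(v)+(\alpha+\beta\alpha')\frac L2\log\Big(1+\frac v\delta\Big)+\beta\,\phi(\delta+v,q).
\end{equation}
For $\beta=0$ the last term is dropped and we write $\Phi_0(v)$.

\begin{theorem}[Mutual information]\label{thm:mi}
In the model of Section~\ref{sec:model},
\[
D^{-2}\,I\big(S^*,w_1,\dots,w_K;\ \mathcal D_0,\dots,\mathcal D_K\big)\longrightarrow\min_{[0,1]^2}\Phi .
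\]
\end{theorem}

\begin{theorem}[Optimal performances]\label{thm:err}
Let $\beta>0$. If $\Phi$ has a unique minimizer $(v_*,q_*)$, then
\[
\mathcal E_S\to v_*,\qquad o_w^2\to q_*,\qquad \mathcal E_M\to v_*+\gamma^2(1-q_*^2),\qquad \mathcal E'\to\mathsf e(v_*,q_*).
\]
For any values of the other parameters, the minimizer is unique for almost every $(\beta,\alpha')$. Without uniqueness, the limit points of $\mathcal E_M$ lie between the smallest and the largest value of $v+\gamma^2(1-q^2)$ over the minimizers.
\end{theorem}

The proofs are in Appendix~\ref{app:main}. There we also show that, with $\tau=\delta+v$, every minimizer solves
\begin{align}
v&=4\iota'(r), & r&=\frac{2L}\tau\big(\alpha+\beta\alpha'\vartheta\big), & \vartheta&=\frac1L\E\big|\E[Z\mid Y_\tau,m]\big|^2,\label{eq:fpv}\\
\frac q{1-q}&=\alpha'\,\E|g_\tau|^2, & g_\tau&=\frac{\E[\chi-\hat\chi\mid Y_\tau,m]}{1-q}.\label{eq:fpq}
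\end{align}
Here $4\iota'(r)=r^{-1}-\frac{4\pi^2}{3r^2}\int\mu_{1/\sqrt r}(x)^3dx$ is the error of matrix denoising~\cite{maillard}.

These equations describe the two directions of transfer. By~\eqref{eq:fpq}, each adapter faces a one-task problem with effective noise $\Delta/2+v$. By~\eqref{eq:fpv}, the backbone counts each downstream sample as a fraction $\vartheta\in(0,1)$ of a pre-training sample, and $\vartheta$ depends on how well the adapters are known.

\section{Consequences and applications}

\subsection{The cost of freezing}

Let $\hat S_0=\E[S^*\mid\mathcal D_0]$. A \emph{frozen learner} for task $1$ sees only $\hat S_0$ and $\mathcal D_1$.

\begin{theorem}[Freezing is optimal exactly when the tasks are few]\label{thm:freeze}
Let $\alpha>0$ and $K\ge1$. Assume that $\Phi_0$ has a unique minimizer $v_0$, and that $\phi(\delta+v_0,\cdot)$ has a unique minimizer $q_0$. This excludes at most countably many $\alpha$ and, for each remaining $\alpha$, at most countably many $\alpha'$.
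\begin{enumerate}
\item[(i)] A frozen learner can compute a unit vector $\hat u$ whose squared cosine with $w_1$ tends to $q_0$ in probability. With $\hat w=\sqrt{q_0D}\,\hat u$,
\[
\E\|M_1-\hat S_0-\gamma\hat w\hat w^\top\|^2\to v_0+\gamma^2(1-q_0^2),
\]
and the test error of $\hat y(X)=\bar\sigma_{v_0,q_0}\big(z(X;\hat S_0),X\hat w/\sqrt D\big)X$ tends to $\mathsf e(v_0,q_0)$.
\item[(ii)] If $\beta=0$, these three values are the limits of $o_w^2$, $\mathcal E_M$ and $\mathcal E'$, and $\mathcal E_S\to v_0$.
\item[(iii)] If $\beta>0$ and $\Phi$ has a unique minimizer, then $v_*<v_0$ and $q_*\ge q_0$, with $q_*>q_0$ whenever $q_0>0$. The limits of $\mathcal E_M$ and $\mathcal E'$ are strictly below the values in (i).
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:freeze}. With $o(D)$ tasks, the pre-training data can be discarded once $\hat S_0$ is stored, and the tasks need not communicate. By (ii) with $K=1$, no method based on $\mathcal D_0$ and $\mathcal D_1$ beats the frozen learner, so (iii) applies to all such methods.

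For $\beta=0$ and $\gamma=1$, Eqs.~\eqref{eq:fpv}--\eqref{eq:fpq} are the equations of~\cite[App.~B]{dbz}, with $Q_{\rm BO}=Q_0-v_0$ and $q_{\rm BO}=q_0$. The test error written there uses a plug-in softmax, whereas the optimal predictor uses its average $\bar\sigma$.

\subsection{Collective recovery}

The backbone has $(d+o(1))D^2$ degrees of freedom, where $d=\kappa_0-\kappa_0^2/2$ for $\kappa_0\le1$ and $d=1/2$ otherwise. Define
\begin{equation}
\Lambda=L(\alpha+\beta\alpha')-d-\beta\min(1,T\alpha').
\end{equation}

\begin{theorem}[Recovery threshold]\label{thm:threshold}
Fix $T,\kappa_0,\gamma,\alpha,\alpha'$ and $\beta>0$, and let $\Delta\in(0,2]$. Every minimizer of $\Phi$ satisfies, with constants independent of $\Delta$,
\[
v_*\asymp\begin{cases}\Delta&\text{if }\Lambda>0,\\ 1&\text{if }\Lambda<0,\end{cases}
\qquad\qquad
1-q_*\asymp\begin{cases}\Delta+v_*&\text{if }T\alpha'>1,\\ 1&\text{if }T\alpha'<1.\end{cases}
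\]
\end{theorem}

The threshold can be read as a count. A task supplies $L\alpha'D$ equations, and its adapter absorbs $\min(1,T\alpha')D$ of them. For locating the threshold, the others are as good as pre-training equations. If $T\ge3$ then $L>T$, so sufficiently many tasks determine the backbone even when each is too small to determine its own adapter. Setting $\beta=0$ gives back the pre-training threshold of~\cite{maillard,aim}.

\begin{corollary}[From no learning to recovery]\label{cor:collective}
Assume $0\le L\alpha<d$ and $T\alpha'>1$, let $\Delta\in(0,2]$, and set
\[
\beta_c=\frac{d-L\alpha}{L\alpha'-1}.
\]
\begin{enumerate}
\item[(a)] If $\beta>\beta_c$, then $\limsup\mathcal E_M\le C\Delta$ and $\liminf o_w^2\ge1-C\Delta$. If $\beta<\beta_c$, then $\liminf\mathcal E_M\ge c$. The constants $c,C>0$ do not depend on $\Delta$.
\item[(b)] There is $\gamma_0>0$, independent of $\Delta$, such that $o_w^2\to0$ whenever $\gamma\le\gamma_0$ and $K=o(D)$.
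\end{enumerate}
\end{corollary}

The proofs are in Appendix~\ref{app:noise}. As an example, take $T=3$, $\kappa_0=1$, $D$ samples per task, weak adapters and no pre-training. With $o(D)$ tasks no estimator correlates with an adapter, however small the noise. With $\beta D$ tasks and $\beta>1/8$, the weights of each task are recovered with squared error $O(\Delta)$.

\section{Conclusions}

The effective noise of~\cite{dbz} remains exact for Bayes-optimal learning with $\Theta(D)$ tasks, but its value is then set by all the data, through~\eqref{eq:Phi}. Freezing costs nothing while the adapters together have far fewer parameters than the backbone. Once the two counts are comparable it has a positive cost, which can be the whole adapter signal.

Whether a polynomial-time algorithm reaches $\beta_c$ is open. Other natural questions concern adapters of higher rank, whose overlap is a matrix, and tasks that label the same sequences.

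\appendix

\section{Proof of the asymptotic characterization}
\label{app:main}

Brackets $\av\cdot$ denote posterior averages, and superscripts $1,2$ denote independent posterior draws. By the Nishimori identity, one draw may be exchanged with the true value inside an expectation.

\subsection{Reduction to observations in Gaussian noise}

Almost surely $X$ has rank $T$, so $(X,y)$ determines the softmax matrix. Observing $(X,y)$ is therefore equivalent to observing $X$ and
\begin{equation}\label{eq:logit}
\ell=\Pi\big(z(X;B)+\sqrt\delta\,\xi\big).
\end{equation}
Wick's formula gives
\begin{equation}\label{eq:wick}
\E_X\big[(A\cdot z(X;B))(A'\cdot z(X;B'))\big]=(A\cdot A')(B\cdot B').
\end{equation}
In particular $\E_X|\Pi z(X;B)|^2=L\|B\|^2$. By hypercontractivity, every $L^k$ norm of $z(X;B)$ is at most $C_k\|B\|$.

For a square-integrable $U\in\R^n$, a $\sigma$-field $\mathcal F$ and an independent standard Gaussian $Z$, put
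\[
\HH(U\mid\mathcal F)=I(U;U+Z\mid\mathcal F)=h(U+Z\mid\mathcal F)-h(Z).
\]
If $\CC$ is the covariance of $U$ given $\mathcal F$ and $\sqrt\lambda U+Z$, then~\cite{gsv,pp}
\begin{equation}\label{eq:immse}
\partial_\lambda\HH(\sqrt\lambda U\mid\mathcal F)=\tfrac12\E\tr\CC,\qquad \partial_\lambda\E\tr\CC=-\E\|\CC\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:cont}
(a) $|\HH(U\mid\mathcal F)-\HH(U'\mid\mathcal F)|\le(n\,\E|U-U'|^2)^{1/2}$.

(b) $\big|\HH(\sqrt\lambda U\mid\mathcal F)-\frac\lambda2\E|U-\E[U\mid\mathcal F]|^2\big|\le\lambda^2\,\E|U|^4$.
\end{lemma}
\begin{proof}
Part (a) is a form of the Wasserstein continuity of entropy~\cite{pw}. Along $U_t=U+t(U'-U)$, the derivative of $h(U_t+Z\mid\mathcal F)$ is $\E\big[(U'-U)\cdot\E[Z\mid U_t+Z,\mathcal F]\big]$, and Cauchy--Schwarz applies. Part (b) follows from~\eqref{eq:immse} and $\E\|\CC\|_F^2\le\E|U|^4$.
\end{proof}

We use the matrix denoising formula of~\cite[Theorem~4.3]{maillard}. If $\Xi$ is a GOE matrix with off-diagonal variance $1/D$, then for every $r\ge0$,
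\begin{equation}\label{eq:denoise}
D^{-2}I\big(S^*;\sqrt{r/D}\,S^*+\Xi\big)\to\iota(r).
\end{equation}
In our Euclidean structure this reads $D^{-2}\HH(D\sqrt\rho\,S^*)\to\iota(2\rho)$. By~\eqref{eq:immse}, $\iota$ is concave with slopes in $[0,1/4]$. Hence
\begin{equation}\label{eq:legendre}
\iota(r)=\min_{v\in[0,1]}\{R_S(v)+rv/4\}.
\end{equation}

\subsection{Output channels acting on growing blocks}

Consider a sequence of problems indexed by a scale $p\to\infty$. The signal $\theta$ is a unit vector in a Euclidean space. It is uniform on an orbit, not reduced to a point, of a compact group of linear isometries. Let $G$ be a standard Gaussian linear map from this space to $\R^n$.

The coordinates of $u\in\R^n$ are split into blocks $u_l$ of sizes $n_l$, with $n\le Cp$ and $\max_ln_l=o(p)$. Block $l$ has an observed variable $c_l$ and a hidden variable $x_l$. These have all moments, and are independent of each other and of everything else. The output is $F(u)=(F_l(u_l,c_l,x_l))_l$, where $F_l$ has dimension at most $Cn_l$. We assume that $F_l$ is smooth in $u_l$, and that it and its derivatives grow polynomially. Finally, for independent standard Gaussians $u_l$ and $Z_l$, we assume
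\begin{equation}\label{eq:mom}
\E|F_l|^4+\E|(\nabla_{u_l}F_l)^\top Z_l|^4\le Cn_l^2 .
\end{equation}
Only the constants denoted $C$ must be uniform in $p$. With independent standard Gaussians $\omega,\zeta\in\R^n$, set
\[
i_p(\rho)=\frac1p\HH(\sqrt{p\rho}\,\theta),\qquad j_p(v)=\frac1p\HH\big(F(\sqrt{1-v}\,\omega+\sqrt v\,\zeta)\mid\omega,c\big).
\]

\begin{proposition}\label{prop:block}
If $i_p\to i$ and $j_p\to j$ pointwise, then
\[
\frac1p\HH\big(F(G\theta)\mid G,c\big)\to\min_{v\in[0,1]}\Big\{j(v)+\sup_{\rho\ge0}\Big[i(\rho)-\frac{\rho v}2\Big]\Big\}.
\]
\end{proposition}

\begin{proof}
We follow the adaptive interpolation scheme of~\cite{bm,barbier}.

\emph{Step 1: derivatives.} For $s,a,r\ge0$ with $s+a\le1$, let
\[
u=\sqrt s\,G\theta+\sqrt a\,\omega+\sqrt{1-s-a}\,\zeta,\qquad Y=F(u)+Z,\qquad Y'=\sqrt{pr}\,\theta+Z' .
\]
The vector $u$ is always a standard Gaussian. We observe $Y,Y',G,\omega,c$, and set
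\[
H(s,a,r)=p^{-1}\HH\big((F(u),\sqrt{pr}\,\theta)\mid G,\omega,c\big).
\]
We want $H(1,0,0)$, and we know $H(0,a,r)=j_p(1-a)+i_p(r)$. Define
\[
g=(\nabla_uF)^\top(Y-F(u)),\qquad O=\theta^1\cdot\theta^2,\qquad \bar O=\E\av O,\qquad \Gamma=g^1\cdot g^2/p .
\]
By~\eqref{eq:mom}, Minkowski's inequality and the Nishimori identity, $\E\av{\Gamma^2}\le C$.

Realize $\sqrt sG$ and $\sqrt a\,\omega$ as Brownian motions $G_s$ and $\omega_a$. Let $\pi(y,y')$ be the density of $(Y,Y')$ given $G_s,\omega_a,c$. Since $|\theta|=1$, the process $G_s\theta$ is a standard Brownian motion. So for fixed $(y,y')$, $\pi$ is a bounded positive martingale in $s$, and also in $a$. The gradients of $\log\pi$ in $G_s$ and $\omega_a$ are $\av{g\otimes\theta}$ and $\av g$. Apply It\^o's formula to $\pi\log\pi$ and integrate over $(y,y')$. Together with~\eqref{eq:immse}, this gives
\begin{equation}\label{eq:der}
\partial_sH=-\tfrac12\E\av{O\Gamma},\qquad \partial_aH=-\tfrac12\E\av\Gamma,\qquad \partial_rH=\tfrac12(1-\bar O).
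\end{equation}
Thus $H$ is Lipschitz, uniformly in $p$.

Increasing $a$ reveals more of a Brownian path with endpoint $u-\sqrt sG\theta$. Hence $\bar O=\E|\av\theta|^2$ and $\E|\av g|^2$ are nondecreasing in $a$. It follows that $j_p$ is concave, with $0\le2j_p'\le\rho_0$ for a constant $\rho_0$. By~\eqref{eq:immse}, $\bar O$ is nondecreasing in $r$, and $i_p$ is concave with slopes in $[0,1/2]$.

For fixed $p$, the averages $\bar O$ and $\E\av\Gamma$ are smooth in $\sqrt s,\sqrt a,\sqrt{1-s-a},\sqrt r$. Indeed, their derivatives are expectations of posterior averages of polynomially bounded functions. These have locally bounded moments of all orders, by the Nishimori identity.

\emph{Step 2: concentration of the log-density.} Let $\psi=p^{-1}\big(\log\pi(Y,Y')+|Z'|^2/2\big)$. By invariance under the group, conditioning on $\theta$ changes neither the law of $\psi$ nor the bounds below. Given $\theta$, $\psi$ is a function of $Z'$ and of independent variables attached to the blocks. Its gradient in $Z'$ has norm at most $2\sqrt{r/p}$.

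Write $\log\pi$ as the log-density of the observations other than $Y_l$, plus the conditional log-density of $Y_l$. The first term does not involve block $l$. By Jensen's inequality, the second lies between $-Cn_l-\frac12\av{|Y_l-F_l|^2}_l$ and $0$, where $\av\cdot_l$ is the posterior without $Y_l$. By~\eqref{eq:mom}, its second moment is at most $Cn_l^2$. Tensorization of the variance and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:var}
\operatorname{Var}\psi\le Cp^{-2}\sum_ln_l^2+4r/p\longrightarrow0 .
\end{equation}

\emph{Step 3: concentration of the overlap.} We claim that for $0<\eta<r_1$, uniformly in $(s,a)$,
\begin{equation}\label{eq:conc}
\int_\eta^{r_1}\E\av{(O-\bar O)^2}\,dr\to0 .
\end{equation}
Let $\bar\theta$ and $\CC$ be the posterior mean and covariance of $\theta$. By~\eqref{eq:immse}, $\int_0^\infty\E\|\CC\|_F^2\,dr\le1/p$. Also $\av{(O-|\bar\theta|^2)^2}\le3\|\CC\|_F$. It remains to show that $|\bar\theta|^2$ concentrates.

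As a function of $\lambda=\sqrt r$, $\psi+2\lambda^2$ is convex, and
\[
\partial_\lambda\psi=-2\lambda(1-\theta\cdot\bar\theta)+p^{-1/2}Z'\cdot(\bar\theta-\theta).
\]
We have $\E(\theta\cdot\bar\theta-|\bar\theta|^2)^2\le\E\|\CC\|_F$. Since $\nabla_{Z'}\bar\theta=\sqrt p\,\lambda\CC$, Gaussian integration by parts gives
\[
\E\big(p^{-1/2}Z'\cdot(\bar\theta-\theta)-\lambda\tr\CC\big)^2\le4/p+\lambda^2\E\|\CC\|_F^2 .
\]
As $\tr\CC=1-|\bar\theta|^2$, we obtain $\partial_\lambda\psi=-\lambda(1-|\bar\theta|^2)$, up to an error whose mean square has vanishing integral over $[\eta,r_1]$.

Now bound the derivative of the convex function $\psi+2\lambda^2$ by its two difference quotients of step $\epsilon$. By~\eqref{eq:var} and the boundedness of $\E\partial_\lambda\psi$, the integral of $\E|\partial_\lambda\psi-\E\partial_\lambda\psi|$ is at most $C\epsilon+o(1)/\epsilon$. Since $\epsilon$ is arbitrary and $|\bar\theta|\le1$, this proves~\eqref{eq:conc}.

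\emph{Step 4: the path.} For $0\le t\le1-3\eta$, let $s=1-3\eta-t$ and solve
\[
\dot a=\bar O,\qquad \dot r=\rho,\qquad (a,r)(0)\in[\eta,2\eta]^2 .
\]
We make two choices: $\rho$ is a constant in $[0,\rho_0]$, or $\rho=2j_p'(1-\bar O)$. Along the path $a$, $1-s-a$ and $r$ are at least $\eta$, $r$ is bounded, and $0<\bar O<1$. So the vector field is $C^1$ in $(a,r)$ and the solution exists on the whole interval.

By Step 1, the divergence $\partial_a\bar O+\partial_r\rho$ is nonnegative. By Liouville's formula the flow, which is injective, has Jacobian at least one. Averaging over the initial condition and using~\eqref{eq:conc}, we find an initial condition with $\int\E\av{(O-\bar O)^2}dt\to0$.

Put $v=1-\bar O$. By~\eqref{eq:der}, $\dot H=\frac12\E\av{(O-\bar O)\Gamma}+\rho v/2$. The first term has vanishing integral by Cauchy--Schwarz. Writing $\mathbb A$ for the time average,
\[
H(1,0,0)=i_p(\mathbb A\rho)+j_p(\mathbb Av)-\tfrac12\mathbb A(\rho v)+O(\eta)+o(1).
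\]
Let $\mathcal V_p(\rho)=i_p(\rho)+\max_{v\in[0,1]}\{j_p(v)-\rho v/2\}$. For constant $\rho$, the first three terms sum to at most $\mathcal V_p(\rho)$. For the second choice, $v(t)$ attains the maximum in $\mathcal V_p(\rho(t))$, so by Jensen's inequality they sum to at least $\mathbb A\mathcal V_p(\rho)$. The functions $i_p,j_p$ converge uniformly on compact sets. Letting $\eta\to0$ gives
\[
H(1,0,0)\to\min_{0\le\rho\le\rho_0}\ \max_{0\le v\le1}\{i(\rho)+j(v)-\rho v/2\}.
\]
This equals the stated value, by Toland's duality argument. Given $v$, take for $\rho/2$ a supergradient of $j$ at $v$, which proves one inequality. Given $\rho$, take for $v/2$ a supergradient of $i$ at $\rho$, which proves the other.
\end{proof}

\subsection{Decoupling of the backbone and the adapters}

We need more general observations than~\eqref{eq:logit}. A \emph{readout} is a smooth map $f(z,b,\xi)$ from $\mathscr S(T)^3$ to a fixed Euclidean space, which grows polynomially together with its derivatives. An $f$-sample of task $k$ consists of a new input $X$ and of
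\[
f\big(z(X;S^*),\,z(X;\gamma w_kw_k^\top),\,\xi\big)+Z .
\]
A pre-training $f$-sample is defined in the same way, for $f$ not depending on $b$. The \emph{information} of a set of samples is $\HH$ of all their readouts, given all their inputs.

In the effective channel, set $h_f(v,q)=\HH(f(z,b,\xi)\mid\omega,m)$. It is continuous on $[0,1]^2$ by Lemma~\ref{lem:cont}(a). For $f$ ranging over finite families, consider $(a_f+o(1))D^2$ pre-training $f$-samples, and the same number $(a'_f+o(1))D$ of $f$-samples for each task.

\begin{proposition}\label{prop:info}
(i) Take one task alone. Draw the first argument $z$ of each sample independently from~\eqref{eq:eff}, and reveal $\omega$ with the input. The information divided by $D$ tends to
\[
\Psi(v)=\min_q\Big\{R_w(q)+\sum_fa'_fh_f(v,q)\Big\}.
\]
(ii) The information of the full experiment, divided by $D^2$, tends to
\[
\min_v\Big\{R_S(v)+\sum_fa_fh_f(v)+\beta\Psi(v)\Big\}.
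\]
\end{proposition}

\begin{proof}
\emph{Step 1: homogeneous priors.} Replace $w_k$ by $w_k^\circ=\sqrt D\,w_k/|w_k|$. Write $S^*$ as a Haar conjugate of its ordered spectrum. Keep the Haar matrix, and replace the spectrum by the quantiles of $\mu_0$, centered and rescaled. This gives
\[
S^\circ=\sqrt{\kappa_0D}\,I_D+\theta,\qquad \tr\theta=0,\quad\|\theta\|=1,\quad\|\theta\|_\op\le C\sqrt D,
\]
with $\theta$ uniform on a conjugation orbit. By the Marchenko--Pastur theorem, $\E\|S^*-S^\circ\|^2\to0$.

The arguments of each readout change by $o(1)$ in $L^2$ and have bounded moments. So the readout also changes by $o(1)$ in $L^2$. By Lemma~\ref{lem:cont}(a), the information changes by $o(D)$ in (i) and by $o(D^2)$ in (ii). The same lemma and~\eqref{eq:denoise} give
\[
D^{-1}\HH(\sqrt\rho\,w_k^\circ)\to\tfrac12\log(1+\rho),\qquad D^{-2}\HH(D\sqrt\rho\,\theta)\to\iota(2\rho).
\]
The second argument of a readout is now $\gamma(\chi\chi^\top-I_T)$, with $\chi=Xw_k^\circ/\sqrt D$.

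\emph{Step 2: scale $D$.} Apply Proposition~\ref{prop:block} with $p=D$ and signal $w_k^\circ/\sqrt D$. The map $G$ stacks the inputs. Each sample is a block of size $T$, with $\omega$ observed and $(\zeta,\xi)$ hidden. Since $\sup_\rho\{\log(1+\rho)-\rho(1-q)\}=2R_w(q)$, we obtain (i).

\emph{Step 3: Gaussian replacement.} Attach to each sample $\mu$ an independent, observed, standard Gaussian map $G_\mu:\mathscr S(D)\to\mathscr S(T)$. We replace $z(X_\mu;S^\circ)$ by $G_\mu S^\circ$, one sample at a time, and keep $X_\mu$ in $\chi$. It suffices to show that each replacement changes the information by $o(1)$, uniformly.

By the chain rule, only the term of sample $\mu$ given the other samples changes. Condition on the other samples, and let $\nu$ be the posterior of $(S^\circ,w_k^\circ)$. It does not depend on $(X_\mu,G_\mu)$. The term is the expectation of $\HH(\pi)$, where $\pi$ is the law of the readout given $(X_\mu,G_\mu)$ when the weights have law $\nu$.

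Let $\pi_n$ be the empirical law of the readouts of $n$ independent draws $(S^i,w^i,\xi^i)$. In a fixed dimension, $\E W_2^2(\pi,\pi_n)\le Cn^{-c}(\int|x|^8d\pi)^{1/4}$ for some $c>0$~\cite[Theorem~1]{fg}. The expected eighth moment is bounded uniformly in $\nu$ and $D$. By Lemma~\ref{lem:cont}(a), replacing $\pi$ by $\pi_n$ thus costs $O(n^{-c/2})$ in both models.

The quantity $\HH(\pi_n)\in[0,\log n]$ is a continuous function of the $n$ atoms. So we must compare, for fixed $n$, the laws of
\[
\big(z(X;S^i),\,Xw^i/\sqrt D\big)_{i\le n}\qquad\text{and}\qquad\big(GS^i,\,Xw^i/\sqrt D\big)_{i\le n}.
\]
A fixed linear functional of the first vector has the form $x^\top Bx-\tr B+c\cdot x$, with $x$ a standard Gaussian in $\R^{TD}$. Here $\|B\|_\op=O(D^{-1/2})$ and $\tr B^2+|c|^2=O(1)$. Diagonalizing $B$ shows that
\begin{equation}\label{eq:clt}
\E\,e^{\mathrm i(x^\top Bx-\tr B+c\cdot x)}=\exp\big(-\tr B^2-|c|^2/2\big)+O(D^{-1/2}).
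\end{equation}
By~\eqref{eq:wick}, the main term is the characteristic function of the second vector. Hence, along any sequence of weights whose Gram matrices converge, both vectors have the same limit law. The Gram matrices are bounded, so the comparison is uniform in the weights. Let $D\to\infty$ and then $n\to\infty$.

\emph{Step 4: scale $D^2$.} We have $G_\mu S^\circ=\sqrt{\kappa_0}\,G_\mu(\sqrt DI_D)+G_\mu\theta$. The first term is observed, and is independent of the restriction of $G_\mu$ to traceless matrices.

Apply Proposition~\ref{prop:block} with $p=D^2$ and signal $\theta$. Each pre-training sample is a block. Each whole task is a block, of size $O(D)=o(p)$, whose hidden variables are $w_k^\circ$ and the $\xi_\mu$. Condition~\eqref{eq:mom} holds for each sample, and then for each block by Minkowski's inequality. In $j_p(v)$ the blocks are independent, and the observed part of $z$ has variance $\kappa_0+1-v=Q_0-v$. So $j_p(v)\to\sum_fa_fh_f(v)+\beta\Psi(v)$ by (i). Finally, $\sup_\rho\{\iota(2\rho)-\rho v/2\}=R_S(v)$.
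\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
By~\eqref{eq:logit}, the actual samples have the readouts $\Pi z/\sqrt\delta$ and $\Pi(z+b)/\sqrt\delta$, and their information is the mutual information in the theorem. The corresponding functions $h_f$ are $\frac L2\log(1+v/\delta)$ and
\begin{equation}\label{eq:hstar}
h_*(v,q)=\tfrac L2\log(1+v/\delta)+J(\delta+v,q)=h(Y_{\delta+v}\mid m)-\tfrac L2\log(2\pi e\delta).
\end{equation}
Proposition~\ref{prop:info}(ii) now gives the claim.
\end{proof}

\subsection{From information to performances}

We read errors from the information carried by additional samples, as in~\cite{rp,barbier}. For a readout $f$ evaluated on a new sample of task $1$, let
\[
\mathcal R_D(f)=\E\big|f-\E[f\mid\text{data},X]\big|^2 .
\]
Let $\mathcal R_f(v,q)=\E|f-\E[f\mid\omega,m]|^2$ be the same quantity in the effective channel. Call $f$ \emph{visible} if it is a function of the label $\Pi(z+b+\sqrt\delta\xi)$.

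\begin{lemma}\label{lem:risk}
Let $\beta>0$ and let $\mathcal M$ be the set of minimizers of $\Phi$. For every readout, $\liminf\mathcal R_D(f)\ge\min_{\mathcal M}\mathcal R_f$. If $f$ is visible, then also $\limsup\mathcal R_D(f)\le\max_{\mathcal M}\mathcal R_f$. For $K=0$ and $\alpha>0$, the same holds with pre-training samples and $\Phi_0$.
\end{lemma}

\begin{proof}
Fix $\lambda>0$ and call a $\sqrt\lambda f$-sample a \emph{probe}. Put $A_D=\HH(\sqrt\lambda f\mid\text{data},X)$ and $\tilde h=h_{\sqrt\lambda f}$.

Add $\lfloor\epsilon D\rfloor$ probes to each task. Conditioning reduces entropy, so the information grows by at most $K\lfloor\epsilon D\rfloor A_D$. By Proposition~\ref{prop:info}, the growth divided by $D^2$ tends to
\[
\min(\Phi+\beta\epsilon\tilde h)-\min\Phi\ \ge\ \beta\epsilon\,\tilde h(x_\epsilon),
\]
where $x_\epsilon$ minimizes $\Phi+\beta\epsilon\tilde h$. Since $\Phi$ is lower semicontinuous, the limit points of $x_\epsilon$ as $\epsilon\to0$ lie in $\mathcal M$. Hence $\liminf A_D\ge\min_{\mathcal M}\tilde h$.

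If $f$ is visible, first remove $\lfloor\epsilon D\rfloor$ samples from each task, which changes the potential to $\Phi_\epsilon=\Phi-\beta\epsilon h_*$. Then add the probes one by one. The earlier probes can be generated from the removed samples. So each new probe is conditioned on a randomized function of the full data, and adds at least $A_D$. The total growth divided by $D^2$ tends to
\[
\min(\Phi_\epsilon+\beta\epsilon\tilde h)-\min\Phi_\epsilon\ \le\ \beta\epsilon\,\tilde h(x'_\epsilon),
\]
where $x'_\epsilon$ minimizes $\Phi_\epsilon$. Hence $\limsup A_D\le\max_{\mathcal M}\tilde h$.

Divide both bounds by $\lambda/2$ and let $\lambda\to0$, using Lemma~\ref{lem:cont}(b) on each side. For $K=0$, add or remove $\lfloor\epsilon D^2\rfloor$ pre-training samples instead.
\end{proof}

The next lemma removes the sign ambiguity of the adapter. It is an elementary case of the argument behind the Dovbysh--Sudakov representation.

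\begin{lemma}\label{lem:sign}
Let $\theta^1,\theta^2$ be independent unit vectors with a common law $\nu_D$, and let $\hat u$ be a top unit eigenvector of $\int\theta\theta^\top d\nu_D$. If $|\theta^1\cdot\theta^2|\to q$ in probability, then $(\hat u\cdot\theta^1)^2\to q$ in probability.
\end{lemma}
\begin{proof}
Use an eigenbasis that starts with $\hat u$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ summing to one. From any subsequence, extract one along which the coordinates of $\theta$ converge in law to those of a random $x$ in the unit ball of $\ell^2$. The part of $\theta^1\cdot\theta^2$ beyond coordinate $n$ has second moment $\sum_{i>n}\lambda_i^2\le1/n$. Therefore $|x^1\cdot x^2|=q$ almost surely.

By continuity this holds for all pairs in the support of $x$, including equal pairs. The equality case of Cauchy--Schwarz gives $x=\pm x_0$, with $|x_0|^2=q$. Since $\E xx^\top$ is diagonal with nonincreasing entries, $x_0$ lies on the first axis.
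\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:err}]
Let $\mathcal E_w$ be the minimal mean squared error on $w_1w_1^\top$. Let $O$ be the overlap of two posterior draws of $\theta=w_1/|w_1|$, so that $\mathcal E_w=1-\E\av{O^2}+o(1)$. In $L^2$, the operator norm of $S^*$ is $O(\sqrt D)$ and the trace norm of $w_1w_1^\top$ is $O(D)$. The same holds for their conditional expectations. The cross term is therefore small, and
\begin{equation}\label{eq:split}
\mathcal E_M=\mathcal E_S+\gamma^2\mathcal E_w+O(D^{-1/2}).
\end{equation}
We apply Lemma~\ref{lem:risk} to the following readouts, where $t=b_{11}/\gamma$.
\[
\begin{array}{lll}
f&\mathcal R_D(f)&\mathcal R_f(v,q)\\ \hline
\Pi z&L\mathcal E_S&Lv\\
\Pi b&L\gamma^2\mathcal E_w&L\gamma^2(1-q^2)\\
t^2-4t-2&24(1-\E\av{O^4})+o(1)\quad&24(1-q^4)\\
\Pi(z+b+\sqrt\delta\xi)\quad&L(\delta+\mathcal E_M)&L(\delta+v+\gamma^2(1-q^2))\\
\sigma(z+b+\sqrt\delta\xi)&\mathcal E'+o(1)&\mathsf e(v,q)
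\end{array}
\]
Lines one, two and four use~\eqref{eq:wick}. The third readout is the fourth Hermite polynomial of $(X\theta)_1$, up to $o(1)$ in $L^2$. The last line is in the Frobenius norm and uses $XX^\top/D\to I_T$.

The last two readouts are visible, which proves the claims on $\mathcal E_M$ and $\mathcal E'$. Suppose that the minimizer is unique. The first two lines bound $\mathcal E_S$ and $\mathcal E_w$ from below, so~\eqref{eq:split} forces $\mathcal E_S\to v_*$ and $\E\av{O^2}\to q_*^2$. The third line gives $\limsup\E\av{O^4}\le q_*^4$. Hence $\E\av{(O^2-q_*^2)^2}\to0$. Apply Lemma~\ref{lem:sign} to the posterior, along almost surely convergent subsequences. This gives $o_w^2=\E\lambda_{\max}\av{\theta\theta^\top}\to q_*$.

Finally, $\Phi=\Phi_0+\beta R_w+\beta\alpha'h_*$. So $\min\Phi$ is concave in $(\beta,\beta\alpha')$, and differentiable almost everywhere. At a point of differentiability, all minimizers share the values of $R_w(q)$ and $h_*(v,q)$. The function $R_w$ is strictly increasing. By~\eqref{eq:hstar} and de Bruijn's identity,
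\begin{equation}\label{eq:debruijn}
\partial_vh_*(v,q)=\frac{L\vartheta}{2(\delta+v)}>0 .
\end{equation}
The minimizer is therefore unique at such a point.
\end{proof}

\subsection{Fixed-point equations}
\label{app:fp}

Let $(v,q)$ be a minimizer. By~\eqref{eq:debruijn}, $\Phi(\cdot,q)-R_S$ has derivative $r/4$ at $v$, with $r$ as in~\eqref{eq:fpv}. Since $R_S$ is convex, $v$ also minimizes $v'\mapsto R_S(v')+rv'/4$. By~\eqref{eq:legendre}, $v/4$ is a supergradient of $\iota$ at $r$, which is~\eqref{eq:fpv}.

The second identity in~\eqref{eq:der}, applied to one sample, gives $\partial_qJ=-\frac12\E|g_\tau|^2$. Also $R_w'(q)=q/(2(1-q))$ and $R_w(1)=\infty$. So every positive minimizer of $\phi(\tau,\cdot)$ solves~\eqref{eq:fpq}. At $q=0$ both sides vanish, by the symmetry $\chi\to-\chi$.

\section{The frozen learner: proof of Theorem~\ref{thm:freeze}}
\label{app:freeze}

Write $\tau_0=\delta+v_0$. The minimum of $\Phi_0$ is concave in $\alpha$, and that of $\phi(\tau_0,\cdot)$ is concave in $\alpha'$. Each is differentiable outside a countable set. At points of differentiability the minimizers share the value of $\log(1+v/\delta)$, respectively of $J$ and hence of $R_w$. This proves the statement on uniqueness.

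\paragraph{Lower bounds for $K=o(D)$.} Give the learner additional tasks, up to $\lceil\tilde\beta D\rceil$, and apply Lemma~\ref{lem:risk}. Let $\tilde\beta\to0$. Since $\min_q\phi(\delta+v,q)$ is bounded, the minimizing $v$ tends to $v_0$. The minimizing $q$ minimizes $\phi(\delta+v,\cdot)$, so it tends to $q_0$. Thus for every readout
\begin{equation}\label{eq:lower}
\liminf\mathcal R_D(f)\ge\mathcal R_f(v_0,q_0).
\end{equation}
Lemma~\ref{lem:risk} with $K=0$ also gives $\E\|S^*-\hat S_0\|^2\to v_0$. So (ii) follows from (i).

\paragraph{The errors of the backbone are close to white noise.} For the $N'$ samples of task $1$, with inputs $\mathbf X$, the frozen learner can compute the residuals
\[
\ell_\mu-\Pi z(X_\mu;\hat S_0)=\Pi b_\mu+e_\mu,\qquad e_\mu=\Pi\big(z(X_\mu;S^*-\hat S_0)+\sqrt\delta\,\xi_\mu\big),
\]
where $b_\mu=z(X_\mu;\gamma w_1w_1^\top)$. The vector $\mathbf e=(e_\mu)$ satisfies $\E|\mathbf e|^2=N'L(\tau_0+o(1))$.

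We have $h(\mathbf e\mid\mathbf X)\ge h(\mathbf e\mid\mathbf X,\mathcal D_0)$. The right side is the entropy of $N'$ additional pre-training labels, given $\mathcal D_0$ and their inputs. By exchangeability, the entropy per additional label is nonincreasing in their number. Compare with $\lfloor\epsilon D^2\rfloor$ additional labels, apply Theorem~\ref{thm:mi} with $K=0$, and let $\epsilon\to0$. Since $v_0$ is unique,
\[
h(\mathbf e\mid\mathbf X)\ge\tfrac12N'L\log(2\pi e\tau_0)-o(D).
\]
With the second moment, this shows that the expected Kullback--Leibler divergence of the law of $\mathbf e$ given $\mathbf X$ from $\mathcal N(0,\tau_0I)$ is $o(D)$.

Talagrand's inequality~\cite{talagrand} states that $W_2^2\le2\tau_0\,\mathrm{KL}$ relative to this Gaussian. Applying it conditionally on $\mathbf X$ yields $\mathbf e^\circ\sim\mathcal N(0,\tau_0I)$, independent of $(\mathbf X,w_1)$, such that
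\begin{equation}\label{eq:white}
\E|\mathbf e-\mathbf e^\circ|^2=o(D).
\end{equation}

\paragraph{Learning the adapter from the residuals.} Let $\mathcal T_\eta$ consist of the inputs and the residuals, with added Gaussian noise of variance $\eta>0$. Its samples are i.i.d.\ given $(S^*-\hat S_0,w_1)$. For $\lambda\le1/\eta$, the probe $\sqrt\lambda(\Pi b+e)+Z$ can be generated from one of them.

Consider $N'-\lfloor\epsilon D\rfloor$ such samples, with or without $\lfloor\epsilon D\rfloor$ probes. By~\eqref{eq:white} and Lemma~\ref{lem:cont}(a), replacing $\mathbf e$ by $\mathbf e^\circ$ changes the information of either experiment by $o(D)$. Proposition~\ref{prop:info}(i) then applies, with readouts proportional to $\Pi(b+\sqrt{\tau_0}\xi)$. At $\epsilon=0$ its potential is $\phi(\tau_0+\eta,\cdot)$ plus a constant.

The proof of the upper bound in Lemma~\ref{lem:risk} now applies to this single task, at scale $D$. Split the resulting error as in~\eqref{eq:split}, and let $q_\eta$ be the smallest minimizer of $\phi(\tau_0+\eta,\cdot)$. We get
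\[
\limsup\Big\{\mmse(S^*-\hat S_0\mid\mathcal T_\eta)+\gamma^2\mmse(w_1w_1^\top\mid\mathcal T_\eta)\Big\}\le v_0+\gamma^2(1-q_\eta^2).
\]
The first term is at least the error on $S^*$ given $(\mathcal D_0,\mathcal D_1)$, which is at least $v_0-o(1)$ by~\eqref{eq:lower}. Also $q_\eta\to q_0$ as $\eta\to0$.

So the posterior given the exact residuals $\mathcal T_0$ satisfies $\liminf\E\av{O^2}\ge q_0^2$. It also satisfies $\limsup\E\av{O^4}\le q_0^4$, by~\eqref{eq:lower} for the Hermite readout, since $\mathcal T_0$ is a function of $(\mathcal D_0,\mathcal D_1)$. Lemma~\ref{lem:sign} gives a vector $\hat u$, computed from $\mathcal T_0$, whose squared cosine with $w_1$ tends to $q_0$. Then $\E\|w_1w_1^\top-\hat w\hat w^\top\|^2\to1-q_0^2$. The cross term with $S^*-\hat S_0$ vanishes as in~\eqref{eq:split}, which proves the weight error in (i).

\paragraph{Test error.} Apply Lemma~\ref{lem:risk} with $K=0$ to $f=z_{12}^2-Q_0$. By~\eqref{eq:clt} and the moment bounds,
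\[
\mathcal R_D(f)=2Q_0^2-2\E\av{(S^1\cdot S^2)^2}+o(1),\qquad \mathcal R_f(v)=2Q_0^2-2(Q_0-v)^2 .
\]
Hence $\limsup\E\av{(S^1\cdot S^2)^2}\le(Q_0-v_0)^2$, while $\E\av{S^1\cdot S^2}\to Q_0-v_0$. So $S^1\cdot S^2$ converges to $Q_0-v_0$ in $L^2$, and so do $S^*\cdot\hat S_0$ and $\|\hat S_0\|^2$.

Both matrices have operator norm $O(\sqrt D)$ in probability. By~\eqref{eq:clt}, on a new input the variables $z(X;S^*)$, $z(X;\hat S_0)$, $Xw_1/\sqrt D$ and $X\hat w/\sqrt D$ converge jointly to $z,\hat z,\chi,\hat\chi$ of~\eqref{eq:eff}, after choosing the sign of $\hat w$. The function $\bar\sigma_{v_0,q_0}$ is bounded, continuous and even in $\hat\chi$. This completes (i).

\paragraph{Strict improvement for $\beta>0$.} We have $\Phi=\Phi_0+\beta R_w+\beta\alpha'h_*$, and $h_*$ is strictly increasing in $v$. So $v_*\le v_0$. Also $v_0>0$, because $R_S(0)=\infty$ by Lemma~\ref{lem:log} below.

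Suppose that $v_*=v_0$. By Appendix~\ref{app:fp}, $v_0/4$ is a supergradient of $\iota$ at the two distinct points $2L\alpha/\tau_0$ and $2L(\alpha+\beta\alpha'\vartheta)/\tau_0$. So $\iota$ is affine between them, with positive slope. On the other hand, for $U\in\R^n$, Eq.~\eqref{eq:immse} and $\|\CC\|_F^2\ge(\tr\CC)^2/n$ show that $\exp(2\HH(\sqrt\lambda U)/n)$ is concave in $\lambda$. This is Costa's concavity of entropy power. By~\eqref{eq:denoise}, $e^{4\iota}$ is concave, a contradiction. Thus $v_*<v_0$.

Theorem~\ref{thm:err} and (i) give $q_*\ge q_0$. Suppose that $q_*=q_0>0$, and put $\tau_*=\delta+v_*$. By~\eqref{eq:fpq}, $\E|g_{\tau_*}|^2=\E|g_{\tau_0}|^2>0$. Realize $Y_{\tau_0}$ as $Y_{\tau_*}$ plus independent noise. Then $g_{\tau_0}=\E[g_{\tau_*}\mid Y_{\tau_0},m]$, so $g_{\tau_0}=g_{\tau_*}$ almost surely. Given $m$, the pair $(Y_{\tau_*},Y_{\tau_0})$ has a positive density. So $g_{\tau_0}$ depends only on $m$, and equals $\E[g_{\tau_0}\mid m]=0$, a contradiction.

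The strict inequality for $\mathcal E_M$ follows. For the test error, revealing more of $z$ or $\chi$ cannot hurt, so
\[
\mathsf e(v_*,q_*)\le\mathsf e(v_0,q_*)\le\mathsf e(v_0,q_0).
\]
Equality in the first step would make $\bar\sigma_{v_*,q_*}$ insensitive to an independent Gaussian increment of $\hat z$, and hence constant in $\hat z$. But its diagonal entries tend to $1$ and to $0$ along $\hat z=\pm tI_T$ as $t\to\infty$. This proves (iii).\qed

\section{The small-noise regime}
\label{app:noise}

\begin{lemma}\label{lem:log}
We have $R_S(0)=\infty$. Uniformly in $u,v\in(0,1]$ and $\tau\in(0,2]$,
\[
R_S(v)=\frac d2\log\frac1v+O(1),\qquad J(\tau,1-u)=\frac T2\log\Big(1+\frac u\tau\Big)+O(1).
\]
\end{lemma}

\begin{proof}
\emph{Backbone.} The computation is that of Voiculescu's free entropy dimension of one variable. Let $\eta\le1$. The density of $\mu_\eta$ is at most $1/(\pi\eta)$~\cite{biane}. By Weyl's inequality, independent $x,y\sim\mu_\eta$ can be coupled to independent $x_0,y_0\sim\mu_0$ within distance $2\eta$. These two facts give, in turn,
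\[
\Sigma(\mu_\eta)=\E\log(|x-y|+\eta)+O(1)=\E\log(|x_0-y_0|+\eta)+O(1).
\]
The law $\mu_0$ consists of an atom of mass $(1-\kappa_0)_+$ and a compactly supported density in $L^{3/2}$. So $\Sigma(\mu_\eta)=(1-\kappa_0)_+^2\log\eta+O(1)$. Hence $\iota(r)=\frac d2\log(1+r)+O(1)$ for $r\ge0$, and the claims on $R_S$ follow.

\emph{Adapter, upper bound.} Let $\tilde\chi=\chi+\sqrt\tau Z'$, with $Z'$ an independent standard Gaussian. Then
\[
J\le I(\chi;\tilde\chi\mid m)+I(\chi;Y_\tau\mid\tilde\chi,m)\le\frac T2\log\Big(1+\frac u\tau\Big)+\frac{\gamma^2}{2\tau}\E|\chi\chi^\top-\tilde\chi\tilde\chi^\top|^2 .
\]
The last term is bounded.

\emph{Adapter, lower bound.} We have $J\ge0$ and $J\ge\frac T2\log(2\pi eu)-h(\chi\mid Y_\tau)$. So it suffices to prove $h(\chi\mid Y_\tau)\le\frac T2\log\tau+C$.

Let $\chi'$ be a conditionally independent copy of $\chi$ given $Y_\tau$, and put $A=\Pi(\chi\chi^\top-\chi'\chi'^\top)$. Then $\gamma A/\sqrt\tau$ is a difference of two standard Gaussians. Let $c=(1,-1,0,\dots,0)^\top$ and $t=c\cdot\chi$. Choose the sign $s$ so that $t'=s\,c\cdot\chi'$ has the sign of $t$. Since $c\perp\mathbf 1$,
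\[
Ac=t\chi-t's\chi',\qquad c^\top Ac=t^2-t'^2 .
\]
Therefore $|t-t'|\le C|A|/|t|$, and
\[
|\chi-s\chi'|\le C|A|\big(|t|^{-1}+|\chi'|\,t^{-2}\big).
\]
Both $t$ and $\chi'$ are Gaussian with fixed variances. So $V=(\chi-s\chi')/\sqrt\tau$ satisfies $\E\log(1+|V|)\le C$. Comparison with the density proportional to $(1+|x|)^{-T-1}$ gives $h(V)\le C$. Finally,
\[
h(\chi\mid Y_\tau)=h(\chi\mid Y_\tau,\chi')\le\log2+h(\chi-s\chi')\le\tfrac T2\log\tau+C.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By Lemma~\ref{lem:log},
\[
2\phi(\tau,1-u)=\log(1/u)+T\alpha'\log(1+u/\tau)+O(1).
\]
Up to $O(1)$, this is piecewise linear in $\log u$, with slope $-1$ for $u<\tau$ and slope $T\alpha'-1$ for $u>\tau$. Its minimizers satisfy $u\asymp\tau$ if $T\alpha'>1$, and $u\asymp1$ if $T\alpha'<1$. In all cases the minimum is $\min(1,T\alpha')\log(1/\tau)+O(1)$. Taking $\tau=\delta+v$ gives
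\begin{equation}\label{eq:slopes}
2\min_q\Phi(v,q)=d\log(1/v)+(\Lambda+d)\log(1+v/\delta)+C_\delta+O(1),
\end{equation}
where $C_\delta$ does not depend on $v$. Up to $O(1)$, this has slope $-d$ in $\log v$ for $v<\delta$, and slope $\Lambda$ for $v>\delta$. The claims on $v_*$ follow.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collective}]
Since $L\ge T$, we have $L\alpha'>1$, and $\Lambda$ has the sign of $\beta-\beta_c$. The bounds on $\mathcal E_M$ in (a) follow from Theorems~\ref{thm:err} and~\ref{thm:threshold}. For $\beta=0$, first add tasks. The bound on the overlap follows from~\eqref{eq:split} and $o_w^2\ge\E\av{O^2}=1-\mathcal E_w+o(1)$.

For (b), we first show that $q=0$ is the only minimizer of $\phi(\tau,\cdot)$ when $\gamma^2/\tau$ is small enough, depending on $T$ and $\alpha'$. By the chain rule,
\[
\phi(\tau,q)-\phi(\tau,0)=R_w(q)-\alpha'I(m;Y_\tau),\qquad R_w(q)\ge q^2/4 .
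\]
Let $H_{\mathbf k}$ be the orthonormal Hermite polynomials on $\R^T$, and put $c_{\mathbf k}=\E\big(\E[H_{\mathbf k}(\chi)\mid Y_\tau]\big)^2\le1$. These numbers depend only on $\gamma^2/\tau$ and vanish for odd $|\mathbf k|$. For $\mathbf k\ne0$ they tend to zero with $\gamma^2/\tau$. Bounding the mutual information by the chi-square divergence gives, for $q\le1/2$,
\[
I(m;Y_\tau)\le\sum_{|\mathbf k|\ge2}q^{|\mathbf k|}c_{\mathbf k}\le4q^2\sum_{|\mathbf k|\ge2}2^{-|\mathbf k|}c_{\mathbf k}.
\]
The last sum tends to zero with $\gamma^2/\tau$, by dominated convergence. For $q\ge1/2$ we use $I(m;Y_\tau)\le I(\chi;Y_\tau)\le L\gamma^2/(2\tau)$. This proves the claim.

Eq.~\eqref{eq:slopes} also holds for $\beta=0$. Since $L\alpha<d$, all minimizers of $\Phi_0$ are at least some $c>0$ that depends on neither $\Delta$ nor $\gamma$. Choose $\gamma_0$ so that the claim applies to all $\gamma\le\gamma_0$ and $\tau\ge c/2$.

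Now add tasks up to $\lceil\tilde\beta D\rceil$. For $\tilde\beta$ small enough, every minimizer of $\Phi$ has $v\ge c/2$, and hence $q=0$. Lemma~\ref{lem:risk} for $f=\Pi b$ gives $\E\av{O^2}\to0$, so $o_w^2\le(\E\av{O^2})^{1/2}\to0$. Removing the added tasks can only decrease $o_w^2$.
\end{proof}

\end{document}
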